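# Signed Graph Learning in Low Intrinsic Dimension: Almost-Linear Time for Positive Edges, Conditional Quadratic Hardness for Negative Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphs learned from smooth signals are usually sparse, yet the programs that define them have a variable for every pair of nodes. Large-scale methods keep only nearest neighbors as candidate positive edges and farthest neighbors as candidate negative edges, with no guarantee that the solution survives. We study when these programs can be solved in subquadratic time. The input consists of $m$ signals on $n$ nodes, with distinct, polynomially bounded integer rows of doubling dimension $\lambda$. For three standard unsigned models, we give a screening rule that never discards an optimal edge. It keeps $2^{O(\lambda)}(n+|E|)\log^2 n$ pairs, where $E$ is the unknown optimal edge set. The models can therefore be solved to inverse-polynomial accuracy in deterministic time $2^{O(\lambda)}m(n+|E|)^{1+o(1)}$. Under the Orthogonal Vectors hypothesis, net Laplacian signed graph learning needs essentially quadratic time at this accuracy, even when $\lambda$ is an absolute constant and the optimal graph has maximum degree two. Subquadratic time is restored when $m$ is fixed and the positive and negative subproblems have edge-disjoint solutions of bounded degree.

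## I. Introduction

Processing data on a graph requires a graph, and often it has to be inferred from the data. A widely used principle is to choose edge weights on which the observed signals vary little. Dong et al. [2] combine this principle with a Frobenius penalty on the Laplacian, and Kalofolias [3] with a logarithmic barrier on the degrees. Matsumoto, Zhang and coauthors [4], [5] fix the degrees, which gives a quadratically regularized transport problem.

Antagonistic relations, such as inhibition between genes, call for negative edges. Karaaslanli, Banerjee, Maiti and Aviyente [1], building on [6], extend the smoothness principle to signed graphs through the net Laplacian. Their program rewards small signal differences across positive edges and large differences across negative edges.

All of these programs have $\binom n2$ variables, and their standard solvers take quadratic time per iteration [1], [3], [7]. Kalofolias and Perraudin [8] restrict the variables to approximate $k$-nearest neighbors. The fast algorithm of [1] adds the $k$ farthest neighbors. An iteration then costs $O(nk)$, but the restricted problem is not guaranteed to have the same solution. The difficulty is that the presence of an edge depends on dual variables at both endpoints, and these are determined globally.

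In this paper, we ask whether the learned graph can be computed in time close to its own size. For polynomially bounded integer data of low doubling dimension, the answer depends on the sign of the edges.

1. **Unsigned models and the positive subproblem of [1] take almost-linear time.** One scalar condition per node gives a radius outside which edges can safely be discarded. The number of remaining pairs is nearly linear in the size of the optimal graph (Theorem 1). This gives an almost-linear algorithm that needs no knowledge of the sparsity and no assumption on the sampling density (Theorem 2).
2. **Negative edges take quadratic time.** Under the Orthogonal Vectors hypothesis, no truly subquadratic algorithm solves the signed problem accurately on the same class of data (Theorem 3). For normalized error $\varepsilon$, a factor $\varepsilon^{-\Theta(\lambda)}$ is sufficient and conditionally necessary (Theorem 4).
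3. **A fixed number of signals removes this barrier.** Each subproblem reduces to weighted neighbor search when its solution has small degrees (Theorem 5). If the two solutions share no edge, this gives the global optimum of the nonconvex signed problem in subquadratic time (Corollary 1).

The closest precedent for Theorem 1 that we know of is due to Eppstein [9]. He confines a minimum cycle cover to the overlap graph of nearest-neighbor balls. That problem is linear, and its dual variables are nonnegative radii. Here the dual variables can be negative, and the number of edges at a node is unknown and variable. Our counting uses the bounded overlap of neighborhood balls, as in [10], and the idea of safe screening comes from sparse regression [11]. The contrast between closest and farthest pairs was established by Williams [12] and Chen [13], and our lower bounds use the same type of reduction. Theorem 5 adapts fully corrective greedy selection [14].

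## II. Background

### A. Notation and Assumptions

The node set is $V=\{1,\dots,n\}$ with $n\ge3$. The columns of $\mathbf X\in\mathbb R^{n\times m}$ are the signals, and its rows are $\mathbf p_1,\dots,\mathbf p_n$. We write
$$z_{ij}=\|\mathbf p_i-\mathbf p_j\|^2,\qquad B_i(r)=\{j\in V:z_{ij}\le r\}.$$
Thus $r$ is a squared radius. A graph is a vector $\mathbf w\ge0$ indexed by unordered pairs. Its weighted degrees are $d_i=\sum_{j\neq i}w_{ij}$, and its total weight is $s(\mathbf w)=\sum_{i<j}w_{ij}$. The number of edges at $i$ is $\deg(i)$. We write $[t]_+=\max(t,0)$, and $\tilde O$ hides powers of $\log n$.

We use two assumptions.

- **(A1)** The rows of $\mathbf X$ are distinct integer vectors. Their entries and $m$ are at most $n^{O(1)}$ in magnitude. The model parameters are positive rationals with $O(\log n)$ bits.
- **(A2)** The rows have doubling dimension at most a given $\lambda\ge1$. That is, every ball in the finite metric space $\{\mathbf p_i\}$ is covered by $2^\lambda$ balls of half its radius.

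Assumption (A2) does not limit the number of signals. For example, signals confined to $b$ graph frequencies give a data matrix of rank at most $b$, so $\lambda=O(b)$.

Let $\Delta=n^{O(1)}$ be a known bound with $1\le z_{ij}\le\Delta$ for $i\ne j$, and let $\Lambda=1+\lceil\log_2\Delta\rceil$. Applying (A2) repeatedly gives the following fact.

**Partition property.** For $A\ge1$, the set $B_i(Ar)$ splits into at most $(4\sqrt A)^\lambda$ groups such that $z_{jl}\le r$ within each group.

### B. Unsigned Models

Up to a rescaling of parameters, the three unsigned models minimize
$$F(\mathbf w)=\sum_{i<j}\Big(z_{ij}w_{ij}+\frac\beta2w_{ij}^2\Big)+\sum_if(d_i),\qquad \mathbf w\ge0. \tag{1}$$
The minimizer $\mathbf w^*$ is unique, and we denote its support by $E$. By the Karush–Kuhn–Tucker (KKT) conditions, there are *potentials* $u_i$ such that
$$\beta w^*_{ij}=[u_i+u_j-z_{ij}]_+,\qquad \beta d_i^*=g(u_i). \tag{2}$$
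The function $g$ is continuous, nonnegative and nonincreasing.

| Model | $f(d)$ | Constraint | $g(u)$ |
|---|---|---|---|
| (M1) Frobenius [2], with $\beta=4\alpha$ | $\alpha d^2$ | $s(\mathbf w)=n$ | $2[\nu^*-u]_+$ |
| (M2) Log-degree [3] | $-\alpha\log d$ | none | $\alpha\beta/u$, for $u>0$ |
| (M3) Bistochastic, without loops [4], [5] | $0$ | all $d_i=1$ | $\beta$ |

In (M1), $2\nu^*$ is the multiplier of the constraint and $u_i=\nu^*-2\alpha d_i^*$.

### C. The Signed Model

Define
$$F^\pm(\mathbf w)=\pm\sum_{i<j}z_{ij}w_{ij}+\alpha_\pm\Big(\sum_id_i^2+2\sum_{i<j}w_{ij}^2\Big).$$
In terms of edge weights, the program of [1] is
$$\min_{\mathbf w^+,\mathbf w^-\ge0}F^+(\mathbf w^+)+F^-(\mathbf w^-)\quad\text{s.t.}\quad s(\mathbf w^\pm)=n,\quad w^+_{ij}w^-_{ij}=0. \tag{3}$$
Dropping the last constraint leaves two convex subproblems, $(\mathrm P^+)$ and $(\mathrm P^-)$. The first is (M1). If their solutions have disjoint supports, they form the unique global optimum of (3).

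### D. Cited Tools

*Minimum-cost flow* [15], [16]. In a network with $M$ arcs and polynomially bounded integer demands, capacities and costs, an optimal integral flow can be computed deterministically in time $M^{1+o(1)}$.

*Dynamic envelopes* [17]. Fix $m$ and $\delta>0$. A set of at most $n$ affine functions on $\mathbb R^m$ can be maintained under insertions, deletions, and queries for the largest function at a point. The amortized time per operation is $O(n^{1-2/(\lceil m/2\rceil+1)+\delta})$.

*Orthogonal Vectors (OV) hypothesis.* For every $\delta>0$ there is a $c$ such that no randomized $O(N^{2-\delta})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{\lceil c\log_2N\rceil}$ contain an orthogonal pair, one vector from each set. It follows from the randomized Strong Exponential Time Hypothesis [18].

## III. Graph Learning Without Examining All Pairs

### A. Screening Positive Edges

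Suppose that the potentials near a node are all of order $r$. By (2), each of its edges contributes about $r$ to a total of $g(r)$, so it has about $g(r)/r$ edges. This suggests growing a ball around the node until it holds that many points, with a margin. Define
$$\theta(r)=K\Big(\Lambda+\frac{g(r)}r\Big),\qquad K=12\cdot11^\lambda,$$
$$R_i=\min\{r>0:|B_i(r)|\ge\theta(r)\}. \tag{4}$$
We set $R_i=\infty$ if there is no such $r$. Since $\theta>1$, we have $R_i\ge1$.

**Algorithm 1.**

1. For each $i$, find the least $\hat R_i\in\{1,2,4,\dots\}$ with $|B_i(\hat R_i)|\ge\min\{\theta(\hat R_i),n\}$.
2. Keep the pairs $\{i,j\}$ with $j\in B_i(6\hat R_i)$.
3. Solve (1) on these pairs as a convex-cost flow.

For (M1), the multiplier $\nu^*$ is unknown. We run the three steps with $\nu=\frac12,1,2,\dots$ in its place, and stop once the result satisfies $F(\mathbf w)\le n\nu$.

### B. Adding Negative Edges

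For negative edges we select candidates adaptively. Let $c_{ij}=\pm z_{ij}$ be the cost in $(\mathrm P^\pm)$. A *weighted neighbor structure* stores nodes $j$ with values $u_j$, under insertions and deletions. Given $i$, it returns a stored node maximizing $u_j-c_{ij}$. When all values are equal, this is nearest or farthest neighbor search.

**Algorithm 2** starts from one candidate pair and repeats three steps:

1. Solve the problem on the current candidates.
2. Use the resulting potentials to find a greedy matching of omitted pairs that violate the KKT conditions.
3. Add that matching to the candidates.

The total-weight constraint is handled by bisection on its multiplier. Appendix D gives the details.

## IV. Theoretical Analysis

### A. Positive Edges

**Theorem 1.** *Assume (A1) and (A2), and consider any of (M1)–(M3).*

*(a) Every edge $\{i,j\}\in E$ satisfies $z_{ij}<3(R_i+R_j)$.*

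*(b) For every $A\ge1$,*
$$\sum_i|B_i(AR_i)|\le(2A)^{O(\lambda)}\,\Lambda\,(n\Lambda+|E|).$$

The proof is in Appendix A. Part (a) shows that screening preserves the solution. Part (b) compares the number of candidates with the actual number of optimal edges, however unevenly these are distributed.

**Theorem 2.** *Assume (A1) and (A2), and fix $C>0$. For each of (M1)–(M3), Algorithm 1 deterministically computes a feasible $\mathbf w$ with*
$$F(\mathbf w)-F(\mathbf w^*)\le n^{-C},\qquad\|\mathbf w-\mathbf w^*\|_2\le n^{-C}$$
*in time $2^{O(\lambda)}m\,(n+|E|)^{1+o(1)}$.*

The proof is in Appendix B. The bound covers the whole computation, including the neighbor searches.

*Remark 1.* The constant $K$ is conservative. One may use smaller radii $R_i'$, keep the balls $B_i(6R'_i)$, and run any solver. If the potentials of the restricted optimum satisfy $u_i\le3R_i'$ for all $i$, then (2) also holds on the omitted pairs. This certifies global optimality.

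### B. Hardness of Negative Edges

**Theorem 3.** *Assume the OV hypothesis. There is an absolute constant $\lambda_0$ with the following property. For every $\delta>0$ there is a $C$ such that no randomized $O(n^{2-\delta})$-time algorithm lists a feasible solution of (3) within additive error $1$ on all inputs for which:*

- *$m\le C\log n$, and the rows are distinct integer vectors with entries at most $n^C$ in magnitude;*
- *the doubling dimension is at most $\lambda_0$, and $\alpha_+=\alpha_-=1$;*
- *the solutions of $(\mathrm P^+)$ and $(\mathrm P^-)$ are edge-disjoint, and their union has maximum degree two and all weights in $[1,4]$.*

On these same inputs, Theorem 2 computes the positive part in time $n^{1+o(1)}$. Theorem 3 applies to every algorithm, so a better choice of candidate pairs cannot avoid it.

The hard inputs have $\Delta$ much larger than $\alpha_-$. The next theorem describes what happens when error is measured against $n\Delta$, the range of the smoothness term.

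**Theorem 4.** *Consider estimating the optimal value of $(\mathrm P^-)$ within $\varepsilon n\Delta$, for $0<\varepsilon\le1$, under (A1) and (A2).*

*(a) This can be done in time $(2/\varepsilon)^{O(\lambda)}nm$.*

*(b) Assume the OV hypothesis. For every $\delta\in(0,1)$ there is a $\gamma>0$ such that, for every fixed $\lambda\ge\lambda_0$, it cannot be done in time $O(n^{2-\delta}\varepsilon^{-\gamma\lambda})$, even with $m=O(\log n)$.*

Both theorems are proved in Appendix C.

### C. Negative Edges from Weighted Neighbor Search

**Theorem 5.** *Assume (A1) and fix $C>0$. Consider either $(\mathrm P^+)$ or $(\mathrm P^-)$, and suppose that its solution has maximum degree at most a given $k$. Algorithm 2 solves it to error $n^{-C}$, in both objective and weights. It uses $\tilde O(nk^2)$ operations on a weighted neighbor structure and $\tilde O(nk^3+nkm)$ additional time.*

The proof is in Appendix D. This theorem does not use (A2).

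## V. Results for the Signed Problem

The upper bounds transfer to (3) when the two subproblems have edge-disjoint solutions. The following condition ensures this. Let $\bar z$ be the mean of $z_{ij}$ over all pairs, and let $z_{\rm c}$ be its mean along any one Hamiltonian cycle.

**Proposition 1.** *If $12(\alpha_++\alpha_-)\le\bar z-z_{\rm c}$, then the solutions of $(\mathrm P^+)$ and $(\mathrm P^-)$ are edge-disjoint.*

*Proof.* The KKT conditions give, for every pair,
$$2\nu^\pm\le\pm z_{ij}+4\alpha_\pm w^\pm_{ij}+2\alpha_\pm(d_i^\pm+d_j^\pm), \tag{5}$$
with equality on edges. Average the positive case over the cycle and the negative case over all pairs. In both cases the mean weight is at most $1$, and the mean of $d_i+d_j$ is $4$. Hence
$$2\nu^+\le z_{\rm c}+12\alpha_+,\qquad 2\nu^-\le-\bar z+12\alpha_-.$$
Positive edges therefore have $z_{ij}<z_{\rm c}+12\alpha_+$, and negative edges have $z_{ij}>\bar z-12\alpha_-$. No pair satisfies both. ∎

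A cycle that visits the groups of the partition property in turn has $z_{\rm c}\le\Delta\big(1/A+(4\sqrt A)^\lambda/n\big)$ for any $A\ge1$. For fixed $\lambda$, this can be made $o(\Delta)$. So when $\bar z$ is comparable to $\Delta$, the condition allows regularization up to a constant fraction of $\bar z$.

**Corollary 1.** *Assume (A1), and suppose that the solutions of $(\mathrm P^+)$ and $(\mathrm P^-)$ are edge-disjoint. Fix $C,\delta>0$.*

*(a) Under (A2), the positive part of the global optimum of (3), with edge set $E^+$, can be computed to error $n^{-C}$ in time $2^{O(\lambda)}m(n+|E^+|)^{1+o(1)}$.*

*(b) If $m$ is fixed and both parts have maximum degree at most a given $k$, then (3) can be solved globally to error $n^{-C}$ in time*
$$O\big(k^3n^{2-2/(\lceil m/2\rceil+1)+\delta}\big).$$

*Proof.* Part (a) is Theorem 2. For (b), the quantity $u_j\mp z_{ij}$ is an affine function of $\mathbf p_i$ plus a term independent of $j$. Apply Theorem 5 with dynamic envelopes, computing both parts to weight error $\tau$.

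On each pair, the smaller of the two computed weights is at most $\tau$. Set it to zero and rescale each part to total weight $n$. The result is feasible for (3) and has error $n^{O(1)}\tau$. Take $\tau$ to be a sufficiently small inverse power of $n$. ∎

## VI. Conclusions

For polynomially bounded integer data of bounded doubling dimension, three standard unsigned models can be solved in time almost linear in the size of the learned graph. Under the OV hypothesis, the net Laplacian model has no such algorithm, even when its solution is very sparse. Thus the two halves of the nearest and farthest neighbor heuristic have different status: only the first has an exact and equally fast replacement on this class of data.

These results concern computation and make no claim of statistical consistency. The dependence on $\lambda$ is exponential, the flow subroutine is theoretical, and we report no experiments. Our algorithms for (3) do not cover inputs on which the two subproblems select a common edge.

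## Appendix A. Proof of Theorem 1

Write $W_{ij}=\beta w^*_{ij}$ and $D_i=\beta d^*_i$. By (2), for every $r>0$,
$$u_i\ge r\ \Rightarrow\ D_i\le g(r),\qquad u_i<r\ \Rightarrow\ D_i\ge g(r). \tag{6}$$

Call a node $l$ *$r$-good* if $u_l<r$ and at least half of $D_l$ comes from edges to nodes with potential below $r$. Otherwise call it *$r$-bad*. An edge between two nodes with potential below $r$ has $W_{lj}<2r$. So (6) gives
$$\deg(l)\ge\frac{g(r)}{4r}\qquad\text{for every $r$-good node } l. \tag{7}$$

Both parts of the theorem follow from the scarcity of bad nodes.

**Lemma 1.** *For $r\ge1$ and $A\ge1$, the set $B_i(Ar)$ contains at most $\frac12A^{\lambda/2}\theta(r)$ nodes that are $r$-bad.*

*Proof.* Let $H$ consist of the nodes $j$ with $u_j\ge r$ that either lie in $B_i(Ar)$ or are adjacent to some $l\in B_i(Ar)$ with $u_l<r$. We first bound $|H|$.

Take $t\in\{r,2r,4r,\dots\}$ with $t<\Delta$, and consider the members $j\in H$ with $t\le u_j<2t$. If $j$ is adjacent to a node $l$ as above, then $z_{jl}<u_j+u_l<3t$. In either case the triangle inequality gives
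$$z_{ij}\le(\sqrt3+\sqrt A)^2t.$$
Since $4(\sqrt3+\sqrt A)\le11\sqrt A$, these nodes split into at most $(11\sqrt A)^\lambda$ groups with squared distances at most $t$.

Any two nodes $j,j'$ in a group have $W_{jj'}\ge2t-t=t$. Each has $D_j\le g(r)$ by (6). So a group has at most $1+g(r)/t$ members.

For the first $t\ge\Delta$ in the sequence, all nodes with $u_j\ge t$ form a single such group. We have used at most $\Lambda$ values of $t$, and their reciprocals sum to at most $2/r$. Therefore
$$|H|\le(11\sqrt A)^\lambda\Big(\Lambda+\frac{2g(r)}r\Big)\le\frac16A^{\lambda/2}\theta(r).$$

A bad node $l\in B_i(Ar)$ with $u_l\ge r$ belongs to $H$. A bad node with $u_l<r$ receives more than $D_l/2\ge g(r)/2$ from $H$. The total weight leaving $H$ is at most $|H|g(r)$. Hence there are at most $2|H|$ bad nodes of the second kind, and none if $g(r)=0$. The total is at most $3|H|$. ∎

If $R_i$ is finite, put $k_i=\theta(R_i)$. By (4) and Lemma 1 with $A=1$,
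$$B_i(R_i)\text{ contains at least }k_i/2\text{ nodes that are $R_i$-good.} \tag{8}$$

*Proof of (a).* We show that every non-isolated node has $u_i<3R_i$. The claim then follows from (2).

Suppose that $D_i>0$ and $u_i\ge3r$, where $r=R_i<\infty$. Then $g(r)\ge D_i>0$. Let $l\in B_i(r)$ be $r$-good, so $l\ne i$. Since $D_l\ge g(r)>0$, the node $l$ has a neighbor $j$ with $u_j<r$. Hence $u_l>z_{lj}-u_j>-r$, and
$$W_{il}\ge u_i+u_l-z_{il}>3r-r-r=r.$$
Because $D_i\le g(r)$, there are at most $g(r)/r<k_i/2$ such nodes $l$. This contradicts (8).

*Proof of (b).* If $n\le K\Lambda$, the sum is at most $n^2\le nK\Lambda$. Otherwise all radii are finite, because $\theta(r)\to K\Lambda$ as $r\to\infty$.

We need two observations. First, the minimality of $R_i$ and the continuity of $\theta$ give
$$|B_i(r)|\le k_i\qquad\text{for }r<R_i. \tag{9}$$
Second, the radii occupy at most $\Lambda$ dyadic intervals $(t,2t]$. Indeed, either they all lie in $[1,\Delta]$, or $\theta(\Delta)>n$ and they are all equal.

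Let $G_i$ be the set of $R_i$-good nodes in $B_i(AR_i)$. By (8) and Lemma 1,
$$|B_i(AR_i)|\le(1+A^{\lambda/2})|G_i|. \tag{10}$$

Now fix $l$ and count the nodes $i$ with $l\in G_i$. By (7), each of them satisfies
$$k_i\le\kappa_l:=K\big(\Lambda+4\deg(l)\big).$$
Those with $R_i\in(t,2t]$ lie in $B_l(2At)$. This ball splits into at most $(4\sqrt{2A})^\lambda$ groups with squared distances at most $t$. A group containing such an $i$ lies inside $B_i(t)$, so by (9) it has at most $k_i\le\kappa_l$ members. Summing over the intervals and over $l$ gives
$$\sum_i|G_i|\le\Lambda(4\sqrt{2A})^\lambda\sum_l\kappa_l=\Lambda(4\sqrt{2A})^\lambda K\,(n\Lambda+8|E|).$$
Together with (10), this proves (b). ∎

## Appendix B. Proof of Theorem 2

We first record a reduction from convex to linear flow costs. Reductions of this kind are standard [19], and [15] also treats convex costs. We include a proof of the version we need.

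**Lemma 2.** *Consider a feasible flow problem with $M$ arcs, where $n\le M\le n^{O(1)}$. Suppose that each arc has an allowed interval within $[0,U]$ and a convex $U$-Lipschitz cost $\phi_e$, where $U=n^{O(1)}$. Suppose that the costs can be evaluated to $O(\log n)$ bits in polylogarithmic time, and that the demands and interval endpoints are $O(\log n)$-bit dyadic rationals. For any constant $C$, a feasible flow within $n^{-C}$ of the optimum can be found in time $M^{1+o(1)}$.*

*Proof.* Choose a sufficiently small power of two $\eta=n^{-O(1)}$. One linear flow computation gives a feasible flow $\mathbf x$ with entries in $\eta\mathbb Z$.

Let $h_e(t)=\phi_e(x_e+t)-\phi_e(x_e)$. Let $\psi_e$ interpolate $h_e$ linearly at $0$, at the allowed points $\pm\eta2^j$ with $j\ge0$, and at the ends of the allowed range. Convexity gives $\psi_e\ge h_e$.

For an allowed $t$ with $|t|\ge\eta$, the breakpoints on either side of $t/2$ lie between $0$ and $t$. At such points $t'$ we have $h_e(t')\le(t'/t)h_e(t)$. Hence $\psi_e(t/2)\le h_e(t)/2$. For $|t|<\eta$, the same inequality holds up to $2U\eta$.

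Let $\Gamma$ be the current optimality gap. Moving halfway to an optimal flow is a circulation of $\psi$-cost at most $-\Gamma/2+2MU\eta$. Minimizing the $\psi$-cost is a linear flow problem on $O(M\log n)$ arcs. Rounding its slopes to multiples of $\eta$ changes any cost by $O(MU\eta)$.

One integer flow computation therefore gives a new flow in $\eta\mathbb Z$ with gap at most $\Gamma/2+O(MU\eta)$. Repeat this $O(\log n)$ times. ∎

*Listing the candidates.* We use a hierarchy of nets [20]. For each power of two $r\le2\Delta$, choose centers at pairwise distance greater than $\sqrt r$. Assign each node to the cell of a center within distance $\sqrt r$. Link centers at distance at most $7\sqrt r$, including each center to itself.

Build the levels greedily, from coarse to fine. Two nodes within distance $7\sqrt r$ lie in linked cells at level $2r$, because $7+2\sqrt2<7\sqrt2$. By (A2), each node therefore needs comparison with only $2^{O(\lambda)}$ centers. The construction takes $2^{O(\lambda)}n\Lambda$ distance evaluations.

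To list $B_i(r)$, scan the cells linked to the cell of $i$. Every scanned node lies in $B_i(81r)$. For $r\ge\Delta$, the ball is simply $V$.

We have $\hat R_i\le2R_i$. Moreover, either $\hat R_i\ge R_i$ or $B_i(\hat R_i)=V$. By Theorem 1(a), the candidates contain $E$. By Theorem 1(b) with a constant $A$, their number is $2^{O(\lambda)}(n+|E|)\log^2n$, and they are listed in time $2^{O(\lambda)}\tilde O(m(n+|E|))$.

*Solving the restricted problem.* Make two copies $i,i'$ of each node. Join a source to each $i$, and each $i'$ to a sink, with cost $f/2$. For each candidate pair, add arcs $i\to j'$ and $j\to i'$ with cost $\frac12(z_{ij}t+\frac\beta2t^2)$.

Symmetric flows correspond to graphs and have cost $F$. Averaging a flow with its mirror image does not increase its cost. The constraints are imposed as follows.

- For (M1), fix the total flow at $2n$.
- For (M3), fix the flow on each source and sink arc at $1$.
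- For (M2), leave the total flow free. Here $u_i=\alpha/d_i^*>0$, so (2) gives $\beta d_i^*\ge\alpha/d_i^*-\Delta$. Thus $d_i^*\ge\min\{1,\alpha/(\Delta+\beta)\}$. By (2), the weights are then polynomially bounded. We may restrict degrees to an interval $[n^{-O(1)},n^{O(1)}]$, on which $f$ has a polynomial Lipschitz constant.

Lemma 2 applies in each case. The bound on the weights follows from
$$\tfrac\beta2\|\mathbf w-\mathbf w^*\|_2^2\le F(\mathbf w)-F(\mathbf w^*),$$
after increasing $C$.

*The unknown multiplier in (M1).* Multiply the positive case of (5) by $w^*_{ij}$ and sum. This gives
$$2n\nu^*=\sum_{i<j}z_{ij}w^*_{ij}+2\alpha\Big(\sum_i(d_i^*)^2+2\sum_{i<j}(w^*_{ij})^2\Big).$$
Hence $\nu^*\ge\frac12$ and $n\nu^*\le F(\mathbf w^*)\le2n\nu^*$.

Let $R_i(\nu)$ be the radius (4) for a trial value $\nu$. The threshold $\theta$ is a nondecreasing function of $\nu/r$. So $R_i(\nu)$ is nondecreasing in $\nu$, and $R_i(t\nu)\le tR_i(\nu)$ for $t\ge1$.

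If a trial is accepted, then $\nu\ge F(\mathbf w)/n\ge\nu^*$. Its candidates therefore contain $E$, and its output is correct. If $\nu\ge3\nu^*$, the candidates contain $E$ and $F(\mathbf w)\le2n\nu^*+1\le n\nu$, so the trial is accepted.

There are thus $O(\log n)$ trials, all with $R_i(\nu)\le6R_i(\nu^*)$. Theorem 1(b) bounds the cost of each. ∎

## Appendix C. Proofs of Theorems 3 and 4

### A. The Construction

Take an OV instance $\mathcal A,\mathcal B\subseteq\{0,1\}^h$, with $h=\lceil c\log_2N\rceil$ and no repeated vectors within either set. Replace each $a\in\mathcal A$ by the *twins* $(0,1,a)$ and $(1,1,a)$. Replace each $b\in\mathcal B$ by the twins $(1,0,b)$ and $(1,1,b)$. The number of orthogonal pairs is unchanged.

Fix an integer $q\ge2$. The two new bits form block $0$. Split the other bits into blocks $1,2,\dots$ of size $q$, the last possibly shorter. Give each bit $t$ in block $j$ the scale $\sigma_t=2^{j+1}$, and put $S=\sum_t\sigma_t^2\ge24$. Define, by concatenation over $t$,
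$$\mathbf x_a=\big(\sigma_t\,(a_t\mathbf 1_7,\ (1-a_t)\mathbf 1_7,\ \mathbf 0_7,\ 1)\big)_t,$$
$$\mathbf x_b=\big(\sigma_t\,(b_t\mathbf 1_7,\ \mathbf 0_7,\ (1-b_t)\mathbf 1_7,\ -1)\big)_t.$$
All these vectors have squared norm $8S$. Two vectors from the same side have squared distance $14\sum\sigma_t^2$, summed over the bits in which they differ. For opposite sides,
$$\|\mathbf x_a-\mathbf x_b\|^2=18S-14\sum_t\sigma_t^2a_tb_t\in[4S,18S].$$

For each vector $\mathbf x$, create two nodes with rows $2\mathbf x$ and $-\mathbf x$, and call them *partners*. For any two of the vectors,
$$\|2\mathbf x+\mathbf y\|^2=72S-2\|\mathbf x-\mathbf y\|^2.$$
With $\Delta=72S$, these formulas give two facts.

- **(F1)** The value $z=\Delta$ occurs exactly on partners and on pairs $\{2\mathbf x_a,2\mathbf x_b\}$ with $a\perp b$. All other pairs have $z\le\Delta-112$.
- **(F2)** The value $z=56$ occurs exactly on pairs $\{-\mathbf x,-\mathbf y\}$ that come from twins. All other pairs have $z\ge96$.

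**Lemma 3.** *The rows have doubling dimension at most $C_0q$, where $C_0$ is an absolute constant.*

*Proof.* The rows form four sets. In each set, squared distance is proportional to $\sum\sigma_t^2$ over the differing bits. A union of four sets of doubling dimension $O(q)$ has doubling dimension $O(q)$, so it suffices to treat one.

Consider a ball of squared radius $R$ in this weighted Hamming distance. Let $J$ be the first block such that the squared scales in blocks $0,\dots,J$ sum to more than $R/4$. If there is none, one ball of half the radius suffices.

Otherwise, each bit of block $J$ has squared scale greater than $3R/(16q)$. If a point of the ball differs from its center in $n_j$ bits of block $J+j$, then $\sum_{j\ge0}4^jn_j<6q$. The number of such difference patterns is at most
$$2^{6q}\prod_{j\ge0}\big(1+2^{-4^j}\big)^q=2^{O(q)}.$$
Points with the same pattern differ only below block $J$, so they are within squared distance $R/4$ of each other. ∎

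We set $\lambda_0=2C_0$.

### B. Proof of Theorem 3

We may assume $\delta<1$. Take $q=2$ and $\alpha_\pm=1$. We identify the two optimal graphs by checking (5).

For $(\mathrm P^+)$, put weight $4$ on each of the $n/4$ disjoint pairs in (F2). Equality holds on these edges with $2\nu^+=56+32=88$. The inequality holds on all other pairs because $96>88$.

For $(\mathrm P^-)$, suppose first that there is no orthogonal pair. Put weight $2$ on each pair of partners. By (F1), condition (5) holds with $2\nu^-=-\Delta+16$.

Suppose next that there is exactly one orthogonal pair. The pairs with $z=\Delta$ then form a matching together with one path of three edges. The middle edge of the path is the orthogonal pair. Let $\omega=2n/(n+4/7)$, which lies in $(7/4,2)$ because $n\ge8$. Give the matching edges weight $\omega$, and give the path the weights
$$\tfrac67\omega,\qquad\tfrac47\omega,\qquad\tfrac67\omega.$$
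The total weight is $n$. Every edge has $4w_{ij}+2(d_i+d_j)=8\omega$. By (F1), condition (5) holds with $2\nu^-=-\Delta+8\omega$.

In both cases the input has all the properties listed in the theorem. By strong convexity, a solution of (3) with additive error $1$ has weight error at most $1/\sqrt2$. Since $\frac47\omega>1$, its edge list contains the orthogonal pair whenever that pair is unique.

It remains to isolate one pair, which we do before forming twins. For each $0\le s\le\lceil\log_2N\rceil$, sample $\mathcal A$ at rate $2^{-s}$. For each such sample and each $t$ in the same range, sample $\mathcal B$ at rate $2^{-t}$.

Suppose that an orthogonal pair exists. For a suitable $s$, with constant probability exactly one vector of $\mathcal A$ that has an orthogonal mate survives. For a suitable $t$, with constant probability exactly one of its mates survives.

Solve samples of fewer than $\sqrt N$ vectors by brute force. On the others, $m=O(\log n)$ and the entries are $n^{O(1)}$. Run the supposed algorithm on each of them, stop it at its time bound, and scan its output for an orthogonal pair. With repetition, this solves OV in time $\tilde O(N^{2-\delta})$. Choosing $c$ for the exponent $\delta/2$ gives a contradiction. ∎

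### C. Proof of Theorem 4

*(a)* Greedily choose centers so that each row is within distance $\varepsilon\sqrt\Delta/4$ of one of them. By (A2), there are $Q=(2/\varepsilon)^{O(\lambda)}$ centers, and they are found in time $O(Qnm)$.

Move each row to its center. Each $z_{ij}$ changes by at most $\varepsilon\Delta$, so the optimal value changes by at most $\varepsilon n\Delta$. The new problem is strictly convex and invariant under permutations within clusters. Its optimum is therefore constant on each pair of clusters and within each cluster. This leaves a convex quadratic program with $O(Q^2)$ variables, which can be solved in time polynomial in $Q$ and $\log n$ [21].

*(b)* Choose $c$ for the exponent $\delta/2$, and put $q=\lfloor\lambda/C_0\rfloor$. Use only the rows $2\mathbf x$, to which the proof of Lemma 3 also applies, and set $\alpha_-=1/n$.

If an orthogonal pair exists, placing all the weight on it gives the value $-n\Delta+4n$. Otherwise, (F1) bounds the value below by $-n\Delta+112n$. An estimate with $\varepsilon=1/\Delta$ separates the two cases.

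For fixed $\lambda$ we have $\Delta=O(N^{2c/q})$, and $\lambda/q\le2C_0$. With $\gamma=\delta/(8cC_0)$, the supposed running time is $O(N^{2-\delta/2})$. This contradicts the OV hypothesis. ∎

## Appendix D. Proof of Theorem 5

Write $F$, $\alpha$ and $\mathbf w^*$ for the objective, parameter and solution of the chosen subproblem. For a polynomially bounded $\nu$, let
$$\mathcal L_\nu(\mathbf w)=F(\mathbf w)-2\nu s(\mathbf w).$$
We first compute, for any given $\xi=n^{-O(1)}$, a vector $\mathbf w_\nu\ge0$ with
$$\mathcal L_\nu(\mathbf w_\nu)\le\mathcal L_\nu(\mathbf w^*)+\xi. \tag{11}$$
The comparison is with $\mathbf w^*$, so the minimizer of $\mathcal L_\nu$ itself need not be sparse.

*One round.* Let $\mathcal C$ be the candidate set, and let $\mathbf w\ge0$ minimize $\mathcal L_\nu$ on it. Put $u_i=\nu-2\alpha d_i$. For $\{i,j\}\notin\mathcal C$, put $v_{ij}=u_i+u_j-c_{ij}$. On $\mathcal C$, the gradient is nonnegative and orthogonal to $\mathbf w$. Outside $\mathcal C$, it equals $-v_{ij}$. Strong convexity gives
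$$\mathcal L_\nu(\mathbf w)-\mathcal L_\nu(\mathbf w^*)\le\sum_{e\notin\mathcal C}\big(v_ew_e^*-2\alpha(w_e^*)^2\big)\le\frac1{8\alpha}\sum_{e\notin\mathcal C:\,w^*_e>0}[v_e]_+^2. \tag{12}$$

Build a matching $\mathcal M$ as follows. Let $t$ decrease through powers of two, from a polynomial upper bound on the $v_e$ down to a small $\tau=n^{-O(1)}$. At each $t$, extend $\mathcal M$ maximally by pairs $e\notin\mathcal C$ with $v_e\ge t$.

Every $e\notin\mathcal C$ with $v_e\ge\tau$ then shares a node with some $e'\in\mathcal M$ that has $v_{e'}\ge v_e/2$. Each $e'$ meets at most $2k$ edges of $\mathbf w^*$. Hence (12) is at most
$$\frac k\alpha\sum_{e\in\mathcal M}v_e^2+n^{O(1)}\tau.$$
The same bound holds if the matching is built from values within $\tau$ of the $v_e$.

Since $\mathcal M$ is a matching, placing weight $v_e/(8\alpha)$ on each of its pairs lowers $\mathcal L_\nu$ by exactly $\sum_{\mathcal M}v_e^2/(16\alpha)$. So after adding $\mathcal M$ to $\mathcal C$, the new gap in (12) is at most $1-1/(16k)$ times the old gap, plus $n^{O(1)}\tau$. For sufficiently small $\tau$, we obtain (11) after $O(k\log n)$ rounds.

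*Cost.* Each round adds a matching, so $\mathcal C$ has maximum degree $O(k\log n)$. The restricted quadratic therefore has condition number $O(k\log n)$. Projected gradient descent solves it to the required accuracy in time $\tilde O(nk^2)$ per round.

To extend $\mathcal M$, store the unmatched nodes in the weighted neighbor structure. For each unmatched $i$, temporarily delete $i$ and its neighbors in $\mathcal C$, and make one query. This takes $\tilde O(nk)$ operations and $\tilde O(n)$ distance evaluations per round.

*The total weight.* At $\nu=-\Delta$, the vector $\mathbf w_\nu=\mathbf 0$ satisfies (11). For $\nu\ge\Delta$, the initial candidate pair gives
$$-(2\nu+\Delta)s(\mathbf w_\nu)\le\mathcal L_\nu(\mathbf w_\nu)\le-\frac{(2\nu-\Delta)^2}{16\alpha}+\xi.$$
So $s(\mathbf w_\nu)\ge n$ for some known $\nu=n^{O(1)}$.

In $O(\log n)$ steps, bisection finds $\nu_1<\nu_2$ with $\nu_2-\nu_1\le\xi/n$ and $s(\mathbf w_{\nu_1})\le n\le s(\mathbf w_{\nu_2})$. This does not require monotonicity in $\nu$.

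Choose $\rho\in[0,1]$ so that $\mathbf w=\rho\mathbf w_{\nu_1}+(1-\rho)\mathbf w_{\nu_2}$ has total weight $n$. Convexity and (11) give
$$F(\mathbf w)\le F(\mathbf w^*)+\xi+2\rho(\nu_2-\nu_1)\big(n-s(\mathbf w_{\nu_1})\big)\le F(\mathbf w^*)+3\xi.$$
For sufficiently small $\xi$, strong convexity also gives the bound on the weights. ∎
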